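# Store or Fold: Small Information States for Low-Rank Bayes-Adaptive RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-optimal agent in meta reinforcement learning can act on a summary of its history, called an information state. Contrastive methods such as ContraBAR learn this summary with a recurrent network. We ask how many bits the network has to hold. We consider horizon $T$ and families of finite MDPs whose kernels span a space of dimension $d$, such as linear mixture MDPs. We construct a recurrent encoder with

$$\big(d\log(T/\epsilon)\big)^{O(1)}\,\Psi\ \text{ bits},\qquad \Psi=\exp\sqrt{\log d\,\log(1/\epsilon)}.$$

For every prior, it loses at most $\epsilon$ nats about the next observation and supports per-step regret $\sqrt\epsilon$ against the Bayes-optimal policy. This size is optimal in the worst case, including the constant in the exponent, when $\log d\ll\log(1/\epsilon)\le d^{o(1)}$ and $\Psi\le T\le e^d$. Given simulators for $d$ suitable tasks and the set of valid task coefficients, the encoder's inputs can be learned contrastively from single transitions. The data need only cover the state-action pairs of the Bayes-optimal policy. Finally, on some families, pooling transition embeddings needs $2^{\Omega(d)}$ bits where recurrence needs $d^{O(1)}$. Our bounds concern memory, not running time.

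## 1 Introduction

Meta reinforcement learning (meta RL) prepares an agent for a task that is drawn from a prior and never disclosed. The best possible behavior, the *Bayes-optimal* policy, depends on everything the agent has seen (Duff, 2002). Practical agents compress this history into the state of a recurrent network. VariBAD (Zintgraf et al., 2020) trains that state to approximate the posterior over tasks. ContraBAR (Choshen & Tamar, 2023) trains it by contrastive predictive coding (van den Oord et al., 2018), and argues that the optimal representation is an *information state*: a summary that loses nothing needed for control.

This argument leaves two questions open. The first is whether a small information state exists at all. The history grows with the horizon, and the posterior has one coordinate per task. If neither can be compressed, no training objective will make a small network Bayes-optimal.

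The second is which data suffice to find one. ContraBAR's exact guarantee assumes that every possible history appears in the data. Its approximate guarantee compares only with policies within a factor $\beta$ of the data-collecting policy, and grows like $\beta^T$.

We study both questions for families of finite MDPs of *rank* $d$, meaning that their kernels span a $d$-dimensional space. The prior is arbitrary, and the numbers of states, actions and tasks do not enter our bounds.

Our first contribution is an encoder of the size given in the abstract. Every policy can be imitated from its state, on all tasks at once. For constant error it uses $\mathrm{poly}(d,\log T)$ bits. When $d=T^{o(1)}$, it needs only $T^{o(1)}$ bits to come within $1/T$ of the Bayes-optimal *total* return.

Our second contribution is a lower bound for all recurrent encoders. In the high-accuracy range stated in the abstract, the two bounds determine the worst-case size as $\Psi^{1+o(1)}$. In particular, $\mathrm{poly}(d,\log(T/\epsilon))$ bits do not suffice.

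Our third contribution concerns learning and architecture. Given $d$ anchor simulators and the set of task coefficients, a contrastive loss on single transitions controls the regret against the *global* Bayes-optimal policy. The bound needs only state-action coverage and is polynomial in $T$. We also prove that replacing recurrence by pooling can cost exponentially more memory.

## 2 Background and Problem Formulation

### 2.1 Meta RL and Low-Rank Task Families

All tasks share an initial state and finite sets of states, actions and rewards. The available actions may depend on the state, and rewards lie in $[-1,1]$. We write $y_t=(r_t,s_{t+1})$ for an outcome, $x_t=(s_t,a_t,y_t)$ for a transition, and $h_t=(x_0,\dots,x_{t-1})$ for the history.

A task $\theta$ is a kernel $P_\theta(y|s,a)$. The agent spends $T\ge2$ steps in it, and resets between episodes count as ordinary transitions. A history-dependent policy $\pi$ has value
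$$J_\theta(\pi)=\frac1T\,\mathbb E^\pi_\theta\sum_{t<T}r_t .$$
Given a prior, a Bayes-optimal policy $\pi^*$ maximizes the prior mean $J(\pi)$ of $J_\theta(\pi)$. The *regret* of $\pi$ is $J(\pi^*)-J(\pi)$. Logarithms are natural unless marked.

**Definition 2.1 (Rank).** The rank of a task family is the dimension of the linear span of its kernels, viewed as vectors indexed by transitions.

Any $M$ tasks have rank at most $M$. Linear mixture MDPs with $d$ parameters and a shared reward function (Ayoub et al., 2020) have rank at most $d$, although they form a continuum. Tasks with shared dynamics and Bernoulli rewards whose means are linear in $d$ features have rank at most $d+1$.

### 2.2 Information States and Their Size

**Definition 2.2 (Encoder).** A $B$-bit recurrent encoder has at most $2^B$ states, a fixed initial state $c_0$, and updates $c_{t+1}=\mathrm{upd}_t(c_t,x_t)$. A policy is *compressed* if it has the form $\pi_t(a|s_t,c_t)$.

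As in ContraBAR, the policy sees the current state for free. Given a prior and a policy, the *information gap* of an encoder is
$$\max_{t<T}\ I(y_t;h_t\mid s_t,c_t,a_t).$$
This is the error $\epsilon$ in Assumption 4.4 of Choshen & Tamar (2023), for the representation $(s_t,c_t)$. Throughout,
$$\Psi(d,\epsilon)=\exp\sqrt{\log d\,\log(1/\epsilon)}.$$

## 3 Related Work

Subramanian et al. (2022) and Choshen & Tamar (2023) bound the loss in return of a summary whose prediction error is given. Kutay et al. (2026) study memory budgets for finite POMDPs. They give Fano-type lower bounds, and upper bounds in terms of the quantization error of a belief codebook. Brown et al. (2022) prove memory lower bounds for supervised learning. Optimistic algorithms for linear mixture MDPs have per-step regret of order $T^{-1/2}$ over many episodes (Ayoub et al., 2020). That guarantee says nothing below this scale, or about a single episode with irreversible actions.

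In regular i.i.d. models, exact sufficient statistics of fixed dimension exist only for exponential families (Koopman, 1936). Hayashi & Tan (2018) show that a code of length $(d/2+o(1))\log T$ is approximately sufficient for a fixed regular $d$-parameter family with i.i.d. data, as $T\to\infty$. Our bounds are non-asymptotic, uniform over families, and allow adaptive actions and vanishing probabilities.

The closest construction is PASS-GLM (Huggins et al., 2017), from which we take the idea of storing polynomial coefficients of the log-likelihood. It uses one fixed polynomial on a bounded range. Approximating $T$ terms to total error $\epsilon$ in this way gives $d^{O(\log(T/\epsilon))}$ coefficients. We instead expand around a running estimate, in the spirit of Le Cam (1986), and store the few transitions where the expansion fails. Zimmert et al. (2022) obtain polylogarithmic memory for the same logarithmic losses in portfolio selection, where the goal is online regret rather than sufficiency.

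Our analysis borrows barycentric spanners (Awerbuch & Kleinberg, 2008), selection by committee disagreement (Seung et al., 1992), determinant and eluder counting (Abbasi-Yadkori et al., 2011; Russo & Van Roy, 2013), and occupancy matching (Derman & Strauch, 1966).

Many meta RL methods embed single transitions and aggregate the embeddings (Rakelly et al., 2019; Yuan & Lu, 2022). Choshen & Tamar (2023) argue that such methods cannot represent information states, and Beck et al. (2024) find empirically that order-dependent components help. Wehenkel et al. (2026) learn pooled sufficient statistics from pairs, assuming that such statistics exist. Wagstaff et al. (2019) and Cohen-Karlik et al. (2020) limit the set functions that small pooling networks can represent. Our separation concerns Bayes regret and holds for every readout.

## 4 Method

We describe the features and the encoder, and then state the guarantees. Full proofs are in Appendices A and B.

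### 4.1 Contrastive Features

Every compact set in a $d$-dimensional vector space has a *barycentric spanner*: $d$ members, possibly repeated, that express every member with coefficients in $[-1,1]$. A basis of maximal determinant within the span of the set has this property, by Cramer's rule.

Applying this to the closure of a family of rank at most $d$ gives *anchor* tasks $P_1,\dots,P_d$. We identify each task with a coefficient vector $\theta\in\Theta\subseteq[-1,1]^d$, so that $P_\theta=\sum_j\theta_jP_j$. Put $Q=\sum_jP_j$, and put $\phi_j(x)=P_j(y|s,a)/Q(y|s,a)$ wherever $Q>0$. Then
$$P_\theta(y|s,a)=Q(y|s,a)\,\langle\phi(x),\theta\rangle,\qquad P_\theta\le Q,\qquad \sum_yQ(y|s,a)=d. \tag{1}$$

The features $\phi$ solve a contrastive problem. Draw $(s,a)\sim\mu$, a uniform anchor $j$, and $y\sim P_j(\cdot|s,a)$. A critic with softmax output $\hat\phi$ must pick $j$ against the other $d-1$ anchors:
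$$\mathcal L(\hat\phi)=-\mathbb E\log\hat\phi_j(x),\qquad \mathcal L(\hat\phi)-\mathcal L(\phi)=\mathbb E\,\mathrm{KL}\big(\phi(x)\,\|\,\hat\phi(x)\big). \tag{2}$$
The encoder is given $\hat\phi$ and $\Theta$. It uses neither the prior nor $Q$, so it never reconstructs an observation. For convex mixtures of $d$ given MDPs, these MDPs serve as anchors and $\Theta$ is the simplex.

### 4.2 Store-or-Fold Algorithm

The parameters are an accuracy $\xi\in(0,\frac12]$, a failure probability $\delta\in(0,\frac12]$ and a degree $k\ge3$. Put $\gamma=\delta/(8dT)$. Let $\Theta_0\subseteq\Theta$ be a $\gamma$-net in the sup norm, of size at most $(3/\gamma)^d$. Let $z(x)$ be $\hat\phi(x)$ rounded down to multiples of $\gamma/(2d)$. The encoder tracks the smoothed log-likelihood
$$\ell_t(v)=\sum_{i<t}\log f_{x_i}(v),\qquad f_x(v)=\langle z(x),v\rangle+2\gamma .$$

A *committee* for $\mathcal C\subseteq\Theta_0$ is a tuple $v_0,\dots,v_d\in\mathcal C$ whose *box*
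$$\Big\{v_0+\sum_j\alpha_j(v_j-v_0):|\alpha_j|\le1\Big\}$$
contains $\mathcal C$. A barycentric spanner of $\mathcal C-v_0$ provides one.

The encoder state consists of a list of committees, a buffer of feature vectors, a polynomial $G$ of degree at most $k$, and a counter. Initially the list holds one committee for $\Theta_0$, and the rest is empty or zero. The state determines the set $K$ of points of $\Theta_0$ that lie in all the boxes, and the function
$$\hat\ell(v)=G(v)+\sum_{z\in\text{buffer}}\log\big(\langle z,v\rangle+2\gamma\big).$$

Appendix A fixes numbers $R=O(d\log\frac1\gamma)$ and $E=O(d^6\log^3\frac1\gamma)$. Put $\tau=\min\{\frac12,(\xi/(6E))^{1/(k-1)}\}$ and $D=\binom{d+k}{k}$. On a transition $x$, the encoder does the following.

1. **Measure disagreement.** With the latest committee, compute $w=\sum_j|f_x(v_j)-f_x(v_0)|/f_x(v_0)$.
2. **Store or fold.** If $w>\tau$, append $z(x)$ to the buffer. Otherwise put $u(v)=f_x(v)/f_x(v_0)-1$ and add to $G$ the polynomial $\log f_x(v_0)-\sum_{j=1}^k(-u)^j/j$, with coefficients rounded to multiples of $\xi/(2TD)$.
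3. **Refresh.** Add $\min\{w^2,1\}$, rounded up to a multiple of $1/T$, to the counter. If the counter is at least 2, reset it and append a committee for $\mathcal C=\{v\in K:\hat\ell(v)\ge\max_K\hat\ell-R-2\}$.

Ties are broken by a fixed rule. The encoder enters an absorbing *failure* state if $\min_{\Theta_0}f_x<\gamma$, or if it would need more than $E$ committees.

### 4.3 Small Information States

**Theorem 4.1.** *Let the task family have rank at most $d$, where $d\ge2$, and let $\epsilon\in(0,\frac12)$. With $\hat\phi=\phi$ and suitable parameters, the encoder uses at most*
$$\big(d\log(T/\epsilon)\big)^{O(1)}\,\Psi(d,\epsilon) \tag{3}$$
*bits and has the following properties.*

1. *For every policy $\pi$ there is a compressed policy $\pi'$ with $|J_\theta(\pi)-J_\theta(\pi')|\le\sqrt\epsilon$ for all $\theta\in\Theta$. In particular, every prior has a compressed policy with regret at most $\sqrt\epsilon$.*
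2. *For every prior and every policy, the information gap is at most $\epsilon$.*

The main step shows that, with high probability, the true task stays close to $K$ and the total disagreement $\sum_t\min\{w_t^2,1\}$ is at most $3E$, whatever the policy does. The buffer then holds at most $3E/\tau^2$ transitions, and folding costs a total error of about $E\tau^{k-1}$. Up to polynomial factors, the memory is therefore $\epsilon^{-1/(k-1)}+d^k$. Balancing the two terms gives $\Psi$.

A compressed policy with this regret can be found by dynamic programming over the pairs $(s,c)$ (Remark A.5). For fixed $d$ and $\epsilon$, the number of values of $c$ is quasi-polynomial in $T$.

### 4.4 Information States from Learned Features

Next we allow errors in $\hat\phi$, measured only on the training distribution.

**Assumption 4.2.** For some Bayes-optimal policy $\pi^*$ and all $(s,a)$,
$$\frac1T\sum_{t<T}\mathbb P^{\pi^*}(s_t=s,\,a_t=a)\le C\mu(s,a),$$
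where the probability includes the draw of the task.

**Theorem 4.3.** *In the setting of Theorem 4.1, let Assumption 4.2 hold and let $\mathcal L(\hat\phi)-\mathcal L(\phi)\le\eta$. With suitable parameters, the encoder run on $\hat\phi$ has size at most (3), and some compressed policy has regret at most*
$$\sqrt\epsilon+O\big(dT(C\eta)^{1/3}\big).$$

In total return, the second term is of order $\eta^{1/3}T^2dC^{1/3}$. Theorem 4.5 of Choshen & Tamar (2023) has the same cube root and the same $T^2$, in terms of a history-level error. Here $dC^{1/3}$ takes the place of their $\beta^T$, and the comparator is unrestricted. The price is the rank assumption, together with access to the anchors and to $\Theta$.

### 4.5 A Matching Lower Bound

**Theorem 4.4.** *There is an absolute constant $c>0$ such that the following holds. Let $k\ge3$ be odd, let $m\ge1$ satisfy $k\log_2(m+1)\le m/50$, and put $n=m^k$ and $\epsilon=cn^{-k}$. For every $T\ge4n$ there are a family of rank at most $2km+2$ and a prior such that, for every encoder with at most $n/50$ bits, every compressed policy has regret above $\sqrt\epsilon$ and information gap above $\epsilon$.*

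In the hard instance the agent sees $n$ weak signals and then bets on a hidden bit. The price of the bet already reflects every part of the log-likelihood of degree below $k$. Winning requires the degree-$k$ part, which contains $n$ independent signs. The instance has a very large state space, as Theorem 4.1 permits.

Let $B^*(d,T,\epsilon)$ be the least $B$ such that every prior on every family of rank at most $d$ admits a $B$-bit encoder and a compressed policy with regret at most $\sqrt\epsilon$.

**Corollary 4.5.** *Let $d\to\infty$ with $\log d=o(\log(1/\epsilon))$, $\log(1/\epsilon)=d^{o(1)}$ and $\Psi(d,\epsilon)\le T\le e^d$. Then*
$$\log B^*(d,T,\epsilon)=(1+o(1))\sqrt{\log d\,\log(1/\epsilon)}.$$
*The same holds if we instead require information gap at most $\epsilon$ under every policy.*

### 4.6 Encoder Architecture

Our encoder treats a transition differently depending on what came before, although the posterior does not depend on the order of transitions. Some such dependence is necessary.

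Call an encoder *pooled* if $c_t=c_0\oplus e_0(x_0)\oplus\dots\oplus e_{t-1}(x_{t-1})$, where $\oplus$ is a commutative and associative operation on its states and the maps $e_i$ are arbitrary. This covers fixed-point sums and coordinatewise maxima, with or without positional encodings.

**Theorem 4.6.** *For every $d\ge3$ there are a family of rank at most $d$, a prior and a horizon $T=O(d\,4^d)$ such that, for every pooled encoder with at most $2^{d-3}$ bits, every compressed policy has regret at least $0.04$.*

On the same instances, Theorem 4.1 achieves any fixed positive regret with $d^{O(1)}$ bits.

## 5 Conclusions

Low-rank task families have information states whose size is polylogarithmic in the horizon and subpolynomial in the inverse error, for every prior. In the range of Corollary 4.5 we found the worst-case size up to lower-order terms in the exponent.

Three limitations remain. We did not optimize the polynomial factor in (3), which dominates at constant error. The refresh step and the dynamic program are not claimed to be efficient. Finally, the encoder needs the anchors and the set $\Theta$, and we do not show that gradient training of a generic recurrent network finds an equally small state.

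## A Theorem Proofs

Set
$$R=\log\frac{2eT|\Theta_0|}{\delta},\qquad V=9(3R+4),\qquad \kappa=\frac1{32d^3}.$$
Let $N$ be the least integer with $2^N>(1+8dT/(\kappa\gamma^2))^d$, and put $E=N(\lfloor2NV/\kappa\rfloor+1)$. Then $R,N=O(d\log\frac1\gamma)$ and $E=O(d^6\log^3\frac1\gamma)$.

An *epoch* is the run of steps served by one committee. It is *complete* if the counter reaches 2. In every epoch $\sum\min\{w^2,1\}\le3$. In a complete epoch this sum is at least 1, because rounding adds at most 1 in total.

**Lemma A.1.** *The encoder uses at most $(dk\log\frac1{\gamma\xi})^{O(1)}(\xi^{-2/(k-1)}+d^k)$ bits. On every history on which it has not failed, $|\hat\ell(v)-\ell_t(v)|\le\xi$ for all $v\in K$.*

*Proof.* A point $v\in K$ lies in every box used so far. So at each folded transition $|u(v)|\le w\le\tau\le\frac12$, and the Taylor remainder is at most $w^{k+1}\le\tau^{k-1}w^2$. Over at most $E$ epochs, the remainders sum to at most $3E\tau^{k-1}\le\xi/2$. Each of the $D$ monomials is bounded by 1 on $\Theta_0$, so rounding adds at most $\xi/2$.

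Each committee takes $O(d^2\log\frac1\gamma)$ bits, and the counter takes $O(\log T)$. The buffer has at most $3E/\tau^2\le3E(4+6E\xi^{-2/(k-1)})$ entries, of $O(d\log\frac1\gamma)$ bits each. The absolute values of the coefficients of $u$ sum to at most $2/\gamma$. Hence each of the $D\le(k+1)d^k$ coefficients of $G$ takes $O(k\log\frac1{\gamma\xi})$ bits. ∎

Call a transition *accurate* if $Q(y|s,a)>0$ and $\|z(x)-\phi(x)\|_1\le\gamma$. Call a history accurate if all its transitions are. Let $[\theta]$ be a nearest point of $\Theta_0$ to $\theta$. For accurate $x$, we have $|\langle z(x),[\theta]\rangle-\langle\phi(x),\theta\rangle|\le2\gamma$. So (1) gives
$$P_\theta(y|s,a)\le Q(y|s,a)f_x([\theta])\le P_\theta(y|s,a)+4\gamma Q(y|s,a). \tag{4}$$
Also $f_x(v)\ge\langle\phi(x),v\rangle+\gamma\ge\gamma$ on $\Theta_0$, so accurate transitions never trigger the first failure condition. Call an encoder state *$\theta$-good* if it is not the failure state and $[\theta]\in K$.

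**Lemma A.2.** *For every $\theta$, $\pi$ and $t\le T$, the probability under $\mathbb P^\pi_\theta$ that $h_t$ is accurate and $c_t$ is not $\theta$-good is at most $\delta$.*

*Proof.* Put $v^*=[\theta]$ and $\rho_i(v)=f_{x_i}(v)/f_{x_i}(v^*)$.

*Step 1: a likelihood event.* Let $v\in\Theta_0$. Applying (4) first to $\theta$ and then to $v$,
$$\mathbb E\big[\rho_i(v)\mathbf 1\{x_i\text{ accurate}\}\mid h_i,a_i\big]\le\sum_{y:\,x\text{ accurate}}Q(y|s_i,a_i)f_x(v)\le1+4\gamma d .$$
The same bound holds with $(1+\rho_i(v))/2$ in place of $\rho_i(v)$. Since $(1+4\gamma d)^T\le e$, Markov's inequality and a union bound give an event of probability at least $1-\delta$ on which
$$\sum_{i<t}\log\rho_i(v)\le R,\qquad\sum_{i<t}\log\frac{1+\rho_i(v)}2\le R \tag{5}$$
for all $v\in\Theta_0$ and all $t$ with $h_t$ accurate. From now on we work on this event, along an accurate history.

*Step 2: the committees.* Initially $v^*\in K$. At a refresh, Lemma A.1 and (5) give $\hat\ell(v)\le\hat\ell(v^*)+R+2$ on $K$. Thus $v^*\in\mathcal C$, and $v^*$ stays in $K$.

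Conversely, every $v\in\mathcal C$ has $\ell_t(v)\ge\ell_t(v^*)-R-4$. Together with (5), this gives
$$\sum_{i<t}\log\Big(1+\frac{(\rho_i(v)-1)^2}{4\rho_i(v)}\Big)=2\sum_{i<t}\log\frac{1+\rho_i(v)}2-\sum_{i<t}\log\rho_i(v)\le3R+4 .$$
Each term on the left is at least $\frac19\min\{(\rho_i(v)-1)^2,1\}$. For $\rho\le2$ this follows from $\log(1+s/8)\ge s/9$ on $[0,1]$, and for $\rho\ge2$ from monotonicity. So every member $v$ of a committee chosen at time $t$ satisfies
$$\sum_{i<t}\min\{(\rho_i(v)-1)^2,1\}\le V. \tag{6}$$
For the first committee the sum is empty.

*Step 3: counting epochs.* Suppose that $E$ epochs are complete. Write $\rho_i(v)-1=\langle\psi_i,v-v^*\rangle$, where $\psi_i=z(x_i)/f_{x_i}(v^*)$ and $\|\psi_i\|_2\le1/\gamma$. For an epoch $e$ let $\Sigma_e=\sum_{i\in e}\psi_i\psi_i^\top$.

Let $m_i$ be the largest value of $|\rho_i(v_j)-1|$ over the committee in use at step $i$. If $m_i\le\frac12$ then $w_i\le4dm_i$. So in all cases $\min\{w_i^2,1\}\le16d^2m_i^2$. Summing over a complete epoch $e$, some member $v$ of its committee gives a vector $\Delta_e=v-v^*$ with
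$$\Delta_e^\top\Sigma_e\Delta_e\ge\frac1{16d^2(d+1)}\ge\kappa .$$

Say that an earlier epoch $e'$ *conflicts* with $e$ if $\Delta_e^\top\Sigma_{e'}\Delta_e>\kappa/(2N)$. Such an epoch contributes more than $\kappa/(2N)$ to (6), since either one of its terms is clipped at 1 or none is. So at most $\lfloor2NV/\kappa\rfloor$ earlier epochs conflict with $e$. Greedy coloring then yields $N$ epochs $e_1<\dots<e_N$ without conflicts.

Put $\lambda=\kappa/(8d)$ and $H_j=\lambda I+\sum_{l<j}\Sigma_{e_l}$. Since $\|\Delta_{e_j}\|_2^2\le4d$,
$$\Delta_{e_j}^\top H_j\Delta_{e_j}\le\kappa\le\Delta_{e_j}^\top\Sigma_{e_j}\Delta_{e_j}.$$
Thus $H_j^{-1/2}\Sigma_{e_j}H_j^{-1/2}$ has an eigenvalue at least 1, and $\det H_{j+1}\ge2\det H_j$. On the other hand, $H_{N+1}\preceq(\lambda+T/\gamma^2)I$. Hence $2^N\le(1+T/(\lambda\gamma^2))^d$, contradicting the choice of $N$. So the encoder does not fail. ∎

**Proposition A.3.** *For every policy $\pi$ there is a compressed policy $\pi'$ such that, for all $\theta$,*
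$$|J_\theta(\pi)-J_\theta(\pi')|\le4\xi+4\delta+2\iota_\theta,\qquad \iota_\theta=\mathbb P^\pi_\theta(h_T\text{ is not accurate}).$$

*Proof.* Define the task-independent weights
$$W^\pi(h_t,a_t)=\mathbf 1\{h_t\text{ accurate}\}\prod_{i\le t}\pi(a_i|h_i)\prod_{i<t}Q(y_i|s_i,a_i).$$
Let $W_t^\pi(s,c,a)$ be their sum over $(s_t,c_t,a_t)=(s,c,a)$. Define $\pi'_t(a|s,c)\propto W^\pi_t(s,c,a)$, arbitrarily if all these weights vanish. The weight of $(s_{t+1},c_{t+1})$ is determined by $W_t$ through a rule that does not involve the policy. So $W_t^{\pi'}=W_t^\pi$ for all $t$, by induction.

Fix $\theta$ and $t$, and on accurate histories let $\tilde P^\pi=W^\pi e^{\ell_t([\theta])}$. By (4), $\tilde P^\pi$ dominates the restriction of $\mathbb P^\pi_\theta$ to accurate histories. Their difference has mass at most $(1+4\gamma d)^T-1\le\delta$. The same holds for $\pi'$.

Let $\mathcal G$ be the set of triples $(s,c,a)$ with $c$ $\theta$-good. On $\mathcal G$, Lemma A.1 places both $\tilde P^\pi(s,c,a)$ and $\tilde P^{\pi'}(s,c,a)$ within a factor $e^{\pm\xi}$ of $W^\pi_t(s,c,a)e^{\hat\ell_c([\theta])}$. With Lemma A.2, every set $Z$ of triples satisfies
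$$\begin{aligned}\mathbb P^{\pi'}_\theta(Z)&\ge\tilde P^{\pi'}(Z\cap\mathcal G)-\delta\ \ge\ e^{-2\xi}\tilde P^{\pi}(Z\cap\mathcal G)-\delta\\&\ge e^{-2\xi}\big(\mathbb P^\pi_\theta(Z)-\delta-\iota_\theta\big)-\delta .\end{aligned}$$
So the two laws of $(s_t,c_t,a_t)$ are within $2\xi+2\delta+\iota_\theta$ in total variation. The mean reward given $\theta,s_t,a_t$ lies in $[-1,1]$, and the claim follows by averaging over $t$. ∎

**Proposition A.4.** *If $\hat\phi=\phi$, the information gap is at most $(2+\log(d/\delta))(20\delta+8\xi^2)$ for every prior and policy.*

*Proof.* All possible histories are now accurate. For finite measures write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\|p-q\|_1$. Fix $t$, and let $\mathbf P$ be the law of $(\theta,h_t,a_t)$. Let $\tilde{\mathbf P}$ be the product of the prior and $\tilde P^\pi$, restricted to $\theta$-good states. Define
$$\mathbf N(d\theta,h,a)=\mathrm{prior}(d\theta)\,W^\pi(h,a)\,e^{\hat\ell_c([\theta])}\,\mathbf 1\{c\text{ is }\theta\text{-good}\}.$$
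Lemma A.2 and the mass bound above give $\|\mathbf P-\tilde{\mathbf P}\|_1\le2\delta$. Lemma A.1 gives $H^2(\tilde{\mathbf P},\mathbf N)\le(1+\delta)(e^{\xi/2}-1)^2\le\xi^2$. Hence $H^2(\mathbf P,\mathbf N)\le4\delta+2\xi^2$.

Append $y\sim P_\theta(\cdot|s,a)$ to both measures and integrate out $\theta$. This does not increase $H^2$. Let $p$ and $q$ be the resulting conditional laws of $y$ given $(h,a)$. The factor $W^\pi(h,a)$ cancels in $q$, so $q$ depends only on $(s,c,a)$. Where it is undefined, we set $q=Q/d$.

Unit vectors $e,e'$ with $\langle e,e'\rangle\ge0$ satisfy $A^2\|e-e'\|^2\le2\|Ae-A'e'\|^2$ for all scalars $A,A'$. Apply this for each $(h,a)$, with $e=\sqrt p$, $e'=\sqrt q$, $A^2=\mathbf P(h,a)$ and $A'^2=\mathbf N(h,a)$. Summing gives $\mathbb E\,H^2(p,q)\le8\delta+4\xi^2$.

Let $q'=(1-\delta)q+\delta Q/d$. Then $\mathbb E\,H^2(p,q')\le20\delta+8\xi^2$, and $p/q'\le d/\delta$ by (1). For probability distributions, $\mathrm{KL}(p\|q')\le(2+\log\max(p/q'))H^2(p,q')$ (Birgé & Massart, 1998, Lemma 5). Finally, $I(y_t;h_t|s_t,c_t,a_t)\le\mathbb E\,\mathrm{KL}(p\|q')$, because $q'$ depends only on $(s,c,a)$. ∎

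**Proof of Theorem 4.1.** For a large absolute constant $C_0$, take
$$\xi^2=\delta=\frac{\epsilon}{C_0\log(d/\epsilon)},\qquad k=2+\Big\lceil\sqrt{\log(1/\epsilon)/\log d}\,\Big\rceil .$$
Proposition A.3 with $\iota_\theta=0$ gives part 1, and Proposition A.4 gives part 2. Since $\epsilon^{-1/(k-1)}\le\Psi$ and $d^k\le d^3\Psi$, Lemma A.1 gives (3). ∎

**Proof of Theorem 4.3.** Put $\delta_1=dT(C\eta)^{1/3}$. Regret never exceeds 2, so we may assume $\delta_1\le\frac12$. Take $\xi=\sqrt\epsilon/8$, $\delta=\max\{\xi,\delta_1\}$ and $k$ as above. Lemma A.1 again gives (3).

An inaccurate transition with $Q>0$ has $\|\hat\phi-\phi\|_1>\gamma/2$. By (2) and the inequalities of Pinsker and Markov, such transitions have probability at most $8\eta/\gamma^2$ when $(s,a)\sim\mu$ and $y\sim Q/d$. By $P_\theta\le Q$ and Assumption 4.2, the prior mean of $\iota_\theta$ under $\pi^*$ is at most
$$8TCd\eta/\gamma^2=512\,\delta_1^3/\delta^2\le512\,\delta_1 .$$
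Proposition A.3 applied to $\pi^*$ now gives regret at most $\sqrt\epsilon+1028\,\delta_1$. ∎

**Remark A.5.** In the setting of Theorem 4.1, define
$$\hat r(s,c,a)=\int e^{\hat\ell_c([\theta])}\,\mathbf 1\{c\text{ is }\theta\text{-good}\}\,\mathbb E_\theta[r|s,a]\ \mathrm{prior}(d\theta).$$
For every policy, $\frac1T\sum_{t,s,c,a}W_t^\pi\hat r$ differs from $J(\pi)$ by at most $\max_t\|\mathbf P-\mathbf N\|_1\le2\delta+2\xi$. Backward induction over $(s,c)$, with rewards $\hat r$ and transition weights $Q$, maximizes this surrogate over all policies. It therefore returns a deterministic compressed policy with regret at most $4\delta+4\xi\le\sqrt\epsilon$.

## B Environments and Lower Bounds

In both environments only one action is available before the final decision. By averaging, it suffices to bound the regret of deterministic policies.

### B.1 Priced Bet

A task is a uniformly random pair $(b,\sigma)\in\{0,1\}\times\{\pm1\}^{k\times m}$. Put $\alpha=1/(k\sqrt n)$. For $J\in[m]^k$ let $S_J=\sum_i\sigma_{i,J_i}$ and $\chi_J=\prod_i\sigma_{i,J_i}$. The state includes a clock, and rewards are zero before the bet.

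1. For each $J$ in turn, a sign $\zeta_J$ is drawn with probability $(1+b\alpha\zeta_JS_J)/2$. The state records the running sum of the signs on each of the $km^{k-1}$ axis-parallel lines of $[m]^k$. Each sign is thus visible in its transition.
2. Over $km$ steps, the entries of $\sigma$ are appended to the state, one at a time.
3. The agent picks $a\in\{\pm1\}$ and receives $a(b-p_0)$. It then enters an absorbing state that repeats this reward until time $T$. The price $p_0\in(0,1)$ is a function of the state, defined below.

Every kernel entry is affine in $(b,\sigma,b\sigma)$, so the rank is at most $2km+2$.

**Proof of Theorem 4.4.** *The price.* At the bet, the posterior probability of $b=1$ is $p=1/(1+e^{-L})$, where
$$L=\sum_J\log(1+\alpha\zeta_JS_J).$$
Expand the $J$-th term in the Fourier basis of its $k$ signs $\sigma_{i,J_i}$. Each coefficient is an affine function of $\zeta_J$, and this function is the same for all $J$. The average of $S_J^j\chi_J$ over $\sigma$ is nonnegative. It vanishes for even $j$, since $k$ is odd, and equals $k!$ for $j=k$. By the series of the logarithm, the coefficient of $\chi_J$ is therefore $g\zeta_J$, where $g\ge(k-1)!\,\alpha^k$. Hence
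$$L=L_0+g\sqrt n\,U,\qquad U=\frac1{\sqrt n}\sum_J\zeta_J\chi_J ,$$
where $L_0$ is the part of degree below $k$.

The part $L_0$ depends on $\zeta$ only through sums in which at least one coordinate of $J$ is free. These are sums of line sums, so $L_0$ is a function of the state. Set $p_0=1/(1+e^{-L_0})$.

The optimal bet is the sign of $U$. Let $\mathbb E_0$ denote expectation given $b=0$, under which $\zeta$ and $\sigma$ are independent and uniform. A policy's loss in expected payoff is
$$\Gamma=2\,\mathbb E\big[|p-p_0|\mathbf 1\{aU<0\}\big]\ge\mathbb E_0\big[|p-p_0|\mathbf 1\{aU<0\}\big].$$

*The memory bottleneck.* The pair $\omega=(s_n,c_n)$ is a function of $\zeta$. It takes at most $2^{n/25}$ values, because $km^{k-1}\log_2(m+1)\le n/50$. The bet is a function of $(\omega,\sigma)$. Put $\bar\zeta_J=\mathbb E_0[\zeta_J|\omega]$. By Pinsker's inequality and the independence of the signs,
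$$\tfrac12\sum_J\mathbb E_0\bar\zeta_J^2\le\sum_JI(\zeta_J;\omega\mid b=0)\le\frac{n\log2}{25}.$$
The $\chi_J$ are orthonormal, so Cauchy–Schwarz gives
$$\mathbb E_0[aU]=\frac1{\sqrt n}\,\mathbb E_0\Big[a\sum_J\bar\zeta_J\chi_J\Big]\le\sqrt{\frac{2\log2}{25}}<0.236 .$$
On the other hand, $\mathbb E_0U^2=1$ and $\mathbb E_0U^4\le3$, so Hölder's inequality gives $\mathbb E_0|U|\ge1/\sqrt3$. Therefore
$$\mathbb E_0\big[|U|\mathbf 1\{aU<0\}\big]=\tfrac12\big(\mathbb E_0|U|-\mathbb E_0[aU]\big)\ge\tfrac16. \tag{7}$$

*From log-odds to payoff.* Since $|\log(1+u)-u|\le u^2$ for $|u|\le\frac12$, we have $|L-\alpha\sum_J\zeta_JS_J|\le1$. The linear term has second moment at most 1, so $\mathbb E_0L^2\le4$. As $L_0$ is an orthogonal projection of $L$, also $\mathbb E_0L_0^2\le4$.

The event $\max\{|L|,|L_0|\}>40$ thus has probability at most $8/40^2$. By Cauchy–Schwarz it contributes less than $\frac1{12}$ to (7). Outside this event, $|p-p_0|\ge\frac14e^{-40}g\sqrt n\,|U|$. Since $m\ge100$,
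$$g\sqrt n\ge\frac{e^{-k}}k\,n^{-(k-1)/2}\ge n^{-k/2}.$$
So $\Gamma\ge c_0n^{-k/2}$ with $c_0=e^{-40}/48$. The payoff is collected at least $T/2$ times, so the regret is at least $\frac12c_0n^{-k/2}$.

*The information gap.* Let $q=\mathbb P(b=1|s,c)$ at the bet. The outcome of the bet is equivalent to $b$, given the state and action. Under any compressed policy, the gap is therefore at least
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\ge2\,\mathbb E(p-q)^2 .$$
The compressed policy that bets on the sign of $q-p_0$ has $\Gamma\le2\,\mathbb E|p-q|$. So the gap is at least $\frac12c_0^2n^{-k}$. Any $c<c_0^2/4$ proves the theorem. ∎

**Proof of Corollary 4.5.** In the stated range, the polynomial factor in (3) is $d^{O(1)}=\Psi^{o(1)}$. This gives the upper bound.

For the lower bound, let $k$ be the largest odd integer with $(k+1)^2\log d\le\log(1/\epsilon)$, and let $m=\lfloor(d-2)/(2k)\rfloor$. Then $k\to\infty$, $k=d^{o(1)}$ and $m=d^{1-o(1)}$, so $n=m^k=\Psi^{1-o(1)}$. For large $d$ the condition on $m$ holds, $4n\le d^k\le\Psi\le T$, and $cn^{-k}\ge d^{-(k+1)^2}\ge\epsilon$. Theorem 4.4 then shows that more than $n/50$ bits are needed under either criterion. ∎

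### B.2 Rare Reward

Put $m=d-2$, $n=2^m$, $r=10^4mn$ and $T=2(nr+m)$. A task is a uniformly random pair $(b,\sigma)\in\{0,1\}\times\{0,1\}^m$. Until the decision, the state is only a clock.

1. The first $m$ rewards are the bits of $\sigma$.
2. For each $u\in\{0,1\}^m$ there is a block of $r$ independent Bernoulli rewards with mean $\|u-\sigma\|_1/(2m)+b/r$.
3. The agent guesses $b$. It receives 1 if correct and 0 otherwise, and an absorbing state repeats this reward until time $T$.

The kernel is affine in $(b,\sigma)$, so the rank is at most $d$.

**Proof of Theorem 4.6.** Fix $\sigma$, and call the blocks $u\ne\sigma$ the *background*. Let $\mathcal N$ be its law given $b=0$. Under $\mathcal N$, each bit has mean in $[\frac1{2m},\frac12]$. The $\chi^2$-divergence of the background law given $b=1$ from $\mathcal N$ is therefore at most $e^{4mn/r}-1$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, these laws are within $\Delta=0.011$ in total variation.

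Given $b=0$, block $\sigma$ is all zero. Given $b=1$, it is all zero with probability $q_0=(1-1/r)^r$, and has exactly one nonzero bit with probability $q_1\ge1/e$. So the optimal guess errs with probability at most $q_0/2$.

Let $\nu_0$ and $\nu_1$ be the laws of the pooled state at the decision, when the background has law $\mathcal N$ and block $\sigma$ has, respectively, no nonzero bit or one uniformly placed nonzero bit. A policy that guesses 1 on a set $Z$ of encoder states errs with probability at least
$$\tfrac12\big[\nu_0(Z)+q_0\nu_0(Z^c)+q_1\nu_1(Z^c)-\Delta\big]\ge\tfrac12\big[q_0+q_1\big(1-\mathrm{TV}(\nu_0,\nu_1)\big)-\Delta\big]. \tag{8}$$

To bound the total variation, choose one independent uniform position in each block, giving a vector $\mathbf i$. For a pattern $v\in\{0,1\}^n$, let $F_{\mathbf i}(v)$ be the pooled embedding of these $n$ transitions when their rewards are $v$. This map takes at most $2^B$ values, so it determines at most $B\le n/2$ coordinates of $v$.

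If coordinate $\sigma$ is not determined, choose patterns $v^0,v^1$ with $v^0_\sigma=0$, $v^1_\sigma=1$ and $F_{\mathbf i}(v^0)=F_{\mathbf i}(v^1)$. Otherwise choose any patterns with $v^0_\sigma=0$ and $v^1_\sigma=1$. Draw a background from $\mathcal N$, set block $\sigma$ to zero, and overwrite the positions $\mathbf i$ with $v^0$ or with $v^1$. By commutativity and associativity, the two resulting histories have the same pooled state whenever coordinate $\sigma$ is not determined.

Overwriting changes the law of the background very little, even though the patterns depend on $\mathbf i$. Condition on $i_\sigma$. For $j\in\{0,1\}$, the likelihood ratio with respect to $\mathcal N$ is the average over $\mathbf i$ of
$$\prod_{u\ne\sigma}\frac{\mathbf 1\{\text{bit }(u,i_u)=v^j_u\}}{\mathcal N\big(\text{bit }(u,i_u)=v^j_u\big)} .$$
Compute its second moment using two independent copies $\mathbf i,\mathbf i'$. Block $u$ contributes a factor 1 if $i_u\ne i'_u$, and at most $2m$ otherwise. The second moment is thus at most $(1+2m/r)^n$, so the total variation from $\mathcal N$ is at most $\Delta$.

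It follows that the average of $\mathrm{TV}(\nu_0,\nu_1)$ over $\sigma$ is at most $\frac12+2\Delta$. By (8), the error probability exceeds the optimal one by at least $\frac12[(\frac12-2\Delta)/e-\Delta]>0.08$. The reward for the guess is collected $T/2$ times, so the regret is at least $0.04$. ∎
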